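# A COMBINED SOLVER FOR NONEXPANSIVE EVOLUTION EQUATIONS WITH POLYLOGARITHMICALLY MANY EVALUATIONS IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the operator equation formed by $N$ steps $x_t=T_t(x_{t-1})$, where each $T_t$ is nonexpansive on the Euclidean space $\mathbb R^d$. No differentiability or strict contraction is assumed. One evaluation of the operator gives each $T_t$ at one point. The Newton-Potra solver can need $N$ iterations on such equations, even for $d=1$. We construct a deterministic solver that, from any initial approximation, halves its error bound after every $(Cd\log N)^{3d^2+5d}$ evaluations. For fixed $d$, a polylogarithmic bound follows for the implicit Euler equations with a continuous monotone nonlinearity whose local bound is known. For fixed $d$ and exact real arithmetic, a multilevel version halves the error bound in time $N^{o(1)}$ on $N$ processors.

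**MSC 2010.** 65H10, 65J15, 65Y05, 65Y20.

**Keywords.** nonlinear equation, nondifferentiable operator, nonexpansive map, global convergence, time-parallel solver.

## 1. INTRODUCTION

We are concerned with equations

$$H(x)\equiv F(x)+Q(x)=0, \tag{1}$$

in which $F$ is differentiable and only values of the continuous operator $Q$ are available. Two standard tools are the Newton-type solver [2]

$$x^{n+1}=x^n-F'(x^n)^{-1}H(x^n) \tag{2}$$

and the Newton-Potra solver [1, 3]

$$\begin{aligned}x^{n+1}&=x^n-J_n^{-1}H(x^n),\\ J_n&=F'(x^n)+Q(x^n,x^{n-1})+Q(x^{n-2},x^n)-Q(x^{n-2},x^{n-1}),\end{aligned} \tag{3}$$

where $Q(\cdot,\cdot)$ is a divided difference. Argyros, Shakhno, Shunkin and Yarmola [1] enlarged the convergence region of (3). That region is still local, and their Lipschitz conditions on divided differences exclude kinks of $Q$ in it. We ask how many values of $Q$ are needed when $Q$ may have kinks everywhere and the initial approximation is arbitrary.

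We treat this question for evolution equations

$$H(x)_t\equiv x_t-T_t(x_{t-1})=0,\qquad t=1,\dots,N, \tag{4}$$

where $x_0=u_0\in\mathbb R^d$ is given and, in the Euclidean norm,

$$|T_t(y)-T_t(z)|\le|y-z|\qquad(y,z\in\mathbb R^d). \tag{5}$$

Thus $F$ is the identity and $Q(x)_t=-T_t(x_{t-1})$. Condition (5) holds for projections onto convex sets, for flows and implicit Euler steps of dissipative differential inclusions, and for sufficiently short gradient steps on smooth convex functions. An evaluation of $Q$ gives every $T_t$ at one point, all $N$ points being chosen before any of these values is seen. We call it a *sweep*.

Forward substitution solves (4) in $N$ sweeps, and solvers (2) and (3) can be equally slow (Example 11). Doing better is the aim of time-parallel integration [4]. Nievergelt [5] tabulated the steps on a grid and interpolated. Under (5) alone, the direct error estimate for this approach requires a grid with order $N^d$ points. Bellen and Zennaro [6] applied a divided difference solver to (4), Chartier and Philippe [7] applied Newton's solver to dissipative problems, and the parareal solver [8] uses a coarse model. Their fast convergence, like that in the recent analysis [9], rests on smoothness, strict contraction or an accurate coarse model.

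General complexity results do not settle the question either. Sliding methods for monotone equations [10] need a number of evaluations proportional to a condition number, which for (4) grows as a power of $N$. For decomposable convex minimization, Dong et al. [11] need a nearly linear number of component evaluations, but make them one after another. We know of no earlier bound for the whole class (4)–(5) that is smaller than a power of $N$.

We prove that in fixed dimension a power of $\log N$ suffices (Theorem 6). The reason is a dichotomy. If two orbits nearly keep their distance, the equation nearly splits along the line joining them. A Newton-type step along this line, combined with a solver in dimension $d-1$, then reduces the residual quadratically. If the distance is not kept, the contraction removes more error than interpolation adds. The first half adapts the ideas of excess and almost splitting from Riemannian geometry [12, 13], although no result of that theory is used.

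Section 2 analyses the combined correction. Section 3 describes the solver and proves its global convergence and two corollaries. Section 4 gives examples and lower bounds, and Section 5 concludes.

## 2. LOCAL CONVERGENCE OF THE COMBINED CORRECTION

The letter $C$ denotes absolute constants, which may change from line to line. A *system* is a sequence $T=(T_t)$ satisfying (5). Time intervals consist of integers.

**Definition 1.** *A path on $[p,q]$ is a sequence $a=(a_p,\dots,a_q)$ in $\mathbb R^d$. Put*

$$\bar a_t=T_t(a_{t-1}),\qquad r_t(a)=a_t-\bar a_t,\qquad \Delta(a)=\sum_{p<t\le q}|r_t(a)|.$$

*We call $\Delta(a)$ the defect of $a$. A path with zero defect is an orbit.*

By (5), any two paths satisfy

$$|a_t-b_t|\le|a_p-b_p|+\Delta(a)+\Delta(b), \tag{6}$$

and their *loss* $\sigma_t(a,b)=|a_{t-1}-b_{t-1}|-|\bar a_t-\bar b_t|$ is nonnegative.

**Definition 2.** *A pair of orbits $A,B$ is $\theta$-rigid on $[p,q]$ if $3-\theta^2\le|B_t-A_t|\le3$ there. Its trisection points are $Z_t^i=A_t+\frac i3(B_t-A_t)$, $i=1,2$.*

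The next lemma shows that defects have little influence on the length of a nearly straight polygonal line.

**Lemma 3.** *Let points $y_t^i$ $(p\le t\le q)$ and $\bar y_t^i$ $(p<t\le q)$ be given for $0\le i\le3$, with $\bar y_t^0=y_t^0$ and $\bar y_t^3=y_t^3$. Put*

$$L_t=\sum_{i=1}^3|y_t^i-y_t^{i-1}|,\qquad \sigma_t^i=|y_{t-1}^i-y_{t-1}^{i-1}|-|\bar y_t^i-\bar y_t^{i-1}|.$$

*Suppose that $|y_t^i-y_t^{i-1}|\ge\frac12$ and $L_t\le|y_t^3-y_t^0|+\chi$ for all $t$ and $i$. Then*

$$L_q+\sum_{t,i}\sigma_t^i\le L_p+\sqrt{8\chi}\,\sum_{t,i}|y_t^i-\bar y_t^i|. \tag{7}$$

*Proof.* Fix $t$ and an interior vertex. Let its two links have lengths $\alpha,\beta$ and unit directions $\nu,\nu'$. The gradient of the total length with respect to this vertex is $\nu-\nu'$. The triangle inequality gives $\alpha+\beta-|\alpha\nu+\beta\nu'|\le\chi$. Hence

$$\alpha\beta|\nu-\nu'|^2=(\alpha+\beta)^2-|\alpha\nu+\beta\nu'|^2\le2(\alpha+\beta)\chi,$$

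and $|\nu-\nu'|^2\le8\chi$.

The length is a convex function of the vertices, and the line through the points $\bar y_t^i$ has length $L_{t-1}-\sum_i\sigma_t^i$. Therefore

$$L_t\le L_{t-1}-\sum_i\sigma_t^i+\sqrt{8\chi}\sum_i|y_t^i-\bar y_t^i|.$$

Summing over $t$ gives (7). □

Let $a,b$ be paths on $[p,q]$. Let $n_t$ be the unit direction of $b_t-a_t$, or the first coordinate vector if $a_t=b_t$. Define

$$\zeta_t=-\sum_{p<s\le t}\langle r_s(a),n_s\rangle,\qquad E_t=\{z:\langle z-a_t,n_t\rangle=\zeta_t\}, \tag{8}$$

and let $\Pi_t$ be the orthogonal projection onto the hyperplane $E_t$. The *correction of $a$ by $b$* is the path

$$w_p=a_p,\qquad w_t=\Pi_tT_t(w_{t-1}). \tag{9}$$

The maps $\Pi_tT_t:E_{t-1}\to E_t$ are nonexpansive. So (9) is an equation of the form (4) in dimension $d-1$, and a sweep for it costs one sweep for $T$.

**Theorem 4.** *There are absolute constants $\theta_0,C_0>0$ with the following property. Let $0<\theta\le\theta_0$, let $A,B$ be $\theta$-rigid on $[p,q]$, and let*

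$$|a_t-Z_t^1|\le4\theta,\qquad|b_t-Z_t^2|\le4\theta,\qquad\Delta(a)\le\theta,\qquad\Delta(b)\le\theta \tag{10}$$

*for all $t\in[p,q]$. Then the correction (9) satisfies*

$$\Delta(w)\le C_0\theta^2,\qquad|w_t-a_t|\le2\theta. \tag{11}$$

*The corresponding estimates hold for the correction of $b$ by $a$.*

*Proof.* By (8) and (9), $r_t(w)=-f_tn_t$, where

$$f_t=\langle\bar w_t-\bar a_t,n_t\rangle-\langle w_{t-1}-a_{t-1},n_{t-1}\rangle. \tag{12}$$

In particular, $|f_t|\le2|w_{t-1}-a_{t-1}|$.

Let $m$ be the first index with $\sum_{p<t\le m}|f_t|>\theta$, or $m=q$ if there is none. By (6), $|w_t-a_t|\le2\theta$ for $t<m$, so $|f_m|\le4\theta$. Hence on $[p,m]$ the defect of $w$ is at most $5\theta$, and $|w_t-a_t|\le6\theta$. All sums below are over $p<t\le m$.

Consider the polygonal lines $(A,a,b,B)$ and $(A,w,b,B)$. Their interior vertices lie within $10\theta$ of the trisection points. For small $\theta_0$, every link has length at least $\frac12$, and this length exceeds its component along $B_t-A_t$ by at most $C\theta^2$. Lemma 3 applies with $\chi=C\theta^2$, $L_p\le3+C\theta^2$ and $L_m\ge3-\theta^2$. Since all losses are nonnegative,

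$$\sum\sigma_t(a,b)+\sum\sigma_t(w,b)\le C\theta^2. \tag{13}$$

Put $\tau_t=|w_{t-1}-a_{t-1}|^2-|\bar w_t-\bar a_t|^2\ge0$. Since $w_p=a_p$, telescoping gives

$$\sum\tau_t\le\sum\big(|w_t-a_t|^2-|\bar w_t-\bar a_t|^2\big)\le12\theta\sum\big(|f_t|+|r_t(a)|\big)\le72\theta^2. \tag{14}$$

For any three points $w,a,b$ with $a\ne b$,

$$\Big\langle w-a,\frac{b-a}{|b-a|}\Big\rangle=\frac{|w-a|^2+|b-a|^2-|b-w|^2}{2|b-a|}.$$

The right side is a Lipschitz function of $(|w-a|^2,|b-a|,|b-w|)$ on $[0,1]\times[\frac12,2]^2$. Both $(w_{t-1},a_{t-1},b_{t-1})$ and $(\bar w_t,\bar a_t,\bar b_t)$ give arguments in this box. Moreover, $n_t$ differs from the direction of $\bar b_t-\bar a_t$ by at most $C(|r_t(a)|+|r_t(b)|)$. Thus (12) yields

$$|f_t|\le C\big(\tau_t+\sigma_t(a,b)+\sigma_t(w,b)\big)+C\theta\big(|r_t(a)|+|r_t(b)|\big).$$

By (10), (13) and (14), $\sum|f_t|\le C_0\theta^2$. Take $\theta_0\le1/C_0$. Then the sum never exceeds $\theta$, so $m=q$, and (11) follows with the help of (6). For the last assertion, interchange $a$ with $b$ and $A$ with $B$. □

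**Remark 5.** In [1], fast local convergence comes from Lipschitz conditions on divided differences. In Theorem 4 it comes from the existence of a rigid pair. This pair need not be known, since it does not occur in (8)–(9).

## 3. GLOBAL CONVERGENCE OF THE SOLVER

Let $u$ be the solution of (4), and put $\|x\|_\infty=\max_t|x_t|$ and $\ell=1+\lfloor\log_2N\rfloor$, where $N\ge2$. We use Kirszbraun's theorem [14]: a nonexpansive map from a subset of $\mathbb R^d$ to $\mathbb R^d$ has a nonexpansive extension to $\mathbb R^d$.

One *stage* of the solver receives a path $x$ on $[0,N]$ with $x_0=u_0$ and a number $\rho>0$. It is defined by recursion on $d$. For $d=0$ there is nothing to compute. For $d\ge1$, rescale the space so that $\rho=20$, and set

$$K=C_0+2,\qquad\lambda=c\,\ell^{-3},\qquad\theta=\sqrt\lambda,\qquad\delta=4K\ell\lambda.$$

The absolute constant $c>0$ is chosen so small that, for all $\ell\ge1$,

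$$\theta\le\theta_0,\qquad\delta\le\min\{\theta,\tfrac18\},\qquad2\lambda^2+\sqrt{32}\,\delta^{3/2}\le\lambda. \tag{15}$$

Let $G=(\lambda/\sqrt d)\mathbb Z^d\cap[-41,41]^d$ and $G_t=x_t+G$. Every point within distance $40$ of $x_t$ is within $\lambda$ of $G_t$. A *dyadic interval* is an interval $[k2^j,(k+1)2^j]\subset[0,N]$. A path $a$ on $[p,q]$ is *sampled* if $T_t(a_{t-1})$ has been evaluated for $p<t\le q$. To *join* paths on adjacent intervals, replace the last point of the earlier path by the first point of the later one.

For each dyadic interval $[p,q]$ and each $(y,z)\in G_p^2$, the solver stores two sampled paths starting at $y$ and $z$. All choices are made by fixed rules.

**Step 1.** Evaluate each $T_t$ on $G_{t-1}$. For intervals of length one, store the resulting orbits.

**Step 2.** For $j=1,\dots,\ell-1$, treat each dyadic interval of length $2^j$ and each pair $(y,z)$ as follows.

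- Take the stored paths from $(y,z)$ on the first half. Round their endpoints to the nearest grid points, and join them to the stored paths from these points on the second half. Call the results $a,b$.
- Approximate the correction of $a$ by $b$ with $\lceil\log_2(2N/\lambda)\rceil$ stages in dimension $d-1$. Start from $(\Pi_ta_t)$, and use $\rho=1,\frac12,\frac14,\dots$ in these stages. Do the same for the correction of $b$ by $a$.
- Sample and store the two resulting paths.

**Step 3.** Put $x_0^+=u_0$. For $t=1,\dots,N$, choose $x_t^+$ such that

$$|x_t^+-T_t(z)|\le|x_{t-1}^+-z| \tag{16}$$

for every point $z$ at which $T_t$ was evaluated, including in the recursive calls. Such a choice exists by Kirszbraun's theorem and requires no new evaluation.

**Theorem 6.** *Let (5) hold and $\|x-u\|_\infty\le\rho$. Then $\|x^+-u\|_\infty\le\frac25\rho$, and the stage uses at most*

$$S=(Cd\ell)^{3d^2+5d} \tag{17}$$

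*sweeps. Consequently, for $0<\varepsilon<1$, the error is at most $\varepsilon\rho$ after $S\lceil\log_2(1/\varepsilon)\rceil$ sweeps.*

By (6), one may always take $\rho=\Delta(x)=\sum_t|H(x)_t|$, which costs one sweep. So every initial approximation is admissible.

We argue by induction on $d$. The following lemma assumes the theorem in dimension $d-1$. It makes no assumption about the position of $u$.

**Lemma 7.** *Let Steps 1 and 2 be applied to any system. Let $p<q\le N$, and let $A,B$ be $\theta$-rigid on $[p,q-1]$, with $|B_p-A_p|=3$ and $|A_t-x_t|\le30$ on this interval. Then there is a sampled path $a$ on $[p,q]$ with*

$$|a_p-Z_p^1|\le\lambda,\qquad\Delta(a)\le\delta.$$

*Proof.* Let $P^i$ be the orbit starting at $Z_p^i$, and put $\mu=i/3$. By (5), $|P_t^i-A_t|\le3\mu$ and $|P_t^i-B_t|\le3(1-\mu)$. So on $[p,q-1]$,

$$\begin{aligned}|P_t^i-Z_t^i|^2&=(1-\mu)|P_t^i-A_t|^2+\mu|P_t^i-B_t|^2-\mu(1-\mu)|B_t-A_t|^2\\&\le\mu(1-\mu)\big(9-|B_t-A_t|^2\big)\le4\theta^2.\end{aligned} \tag{18}$$

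We claim the following for every dyadic interval $[s,s+2^j]\subset[p,q-1]$. If $y,z\in G_s$ are within $\theta-jK\lambda$ of $P_s^1,P_s^2$ respectively, then both stored paths from $(y,z)$ have defect at most $(K-1)\lambda$.

For $j=0$ the defects vanish. Let $j\ge1$. The claim applies to the first half. By (6), the endpoints there lie in the region covered by the grid, and after rounding they are within $\theta-(j-1)K\lambda$ of $P^1,P^2$. So the claim also applies to the second half. The joined paths have defect at most $2K\lambda\le\theta$ and stay within $2\theta$ of $P^1,P^2$. Together with (18), this gives (10).

By Theorem 4, the exact corrections have defect at most $C_0\lambda$, and $\rho=1$ is a valid error bound for the recursive calls. These calls reach accuracy $\lambda/(2N)$, which adds at most $\lambda$ to each defect. The claim follows.

Now split $[p,q-1]$ into at most $2\ell$ dyadic intervals, and append $[q-1,q]$. On each piece take the first stored path from the grid points nearest to $P^1,P^2$. On the appended piece it is an orbit. On the others the claim applies by (15), so the path has defect at most $(K-1)\lambda$ and ends within $K\lambda$ of $P^1$. Each join adds at most $(K+1)\lambda$. The total defect is at most $4K\ell\lambda=\delta$. □

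*Proof of Theorem 6.* By (16) and Kirszbraun's theorem, $u'=x^+$ is an orbit of a system $T'$ that agrees with $T$ at all evaluated points. Steps 1 and 2 are deterministic, so they run identically for $T$ and $T'$. Hence Lemma 7 applies to both systems, and a sampled path has the same images $\bar a_t$ under both.

Put $e_t=|u_t-u_t'|$. We must show that $e_t\le8$ for all $t$. Since $e_0=0$, it suffices to prove the following assertion.

*If $p<N$ and $e_p\le7$, there is $s>p$ such that $e_t\le8$ on $[p,s]$, and either $e_s\le7$ or $s=N$.*

If $e_p\le6$, take $z\in G_p$ within $\lambda$ of $u_p$. Since $T_{p+1}(z)=T'_{p+1}(z)$,

$$e_{p+1}\le|u_p-z|+|z-u_p'|\le e_p+2\lambda\le7.$$

Let $6<e_p\le7$ and $v=(u_p'-u_p)/e_p$. Let $Y$ be the $T$-orbit from $u_p+3v$, and let $Y'$ be the $T'$-orbit from $u_p'-3v$. Let $q$ be the first time after $p$ at which

$$|u_q-Y_q|<3-\lambda\quad\text{or}\quad|u_q'-Y_q'|<3-\lambda, \tag{19}$$

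or $q=N$ if there is no such time. Both pairs are $\theta$-rigid on $[p,q-1]$.

Lemma 7 for $T$ and $(u,Y)$ gives a sampled path $a$ on $[p,q]$, starting within $\lambda$ of $u_p+v$, with $\Delta(a)\le\delta$. Using (6) for each system, we get

$$e_t\le|u_t-a_t|+|a_t-u_t'|\le e_p+2\lambda+2\delta\le8\qquad(p\le t\le q).$$

In particular, $|u_t'-x_t|\le28$. So Lemma 7 for $T'$ and $(u',Y')$ gives a sampled path $a'$ on $[p,q]$, starting within $\lambda$ of $u_p'-v$, with $\Delta(a')\le\delta$.

If (19) never occurs, or if $e_s\le e_p$ for some $s\in(p,q]$, the assertion holds. Suppose therefore that (19) holds and $e_t>e_p$ on $(p,q]$. We treat the first alternative in (19). The second is symmetric, with $a$ in place of $a'$.

Consider the polygonal line $(u,Y,a',u')$. Its first two links are transported by $T$ and the third by $T'$, so all its losses are nonnegative. The losses of the first link add up to more than $\lambda$. By (6), the three links have lengths at most

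$$3,\qquad e_p-4+2\delta,\qquad1+2\delta,$$

while their sum $L_t$ is at least $e_t\ge e_p$. Hence each link has length at least $1-4\delta\ge\frac12$, and $L_t\le e_t+4\delta$.

The point $a_p'$ is within $\lambda$ of a point of the segment $[Y_p,u_p']$ whose distance from both ends is at least $1$. Thus $L_p\le e_p+2\lambda^2$. Lemma 3 with $\chi=4\delta$, together with (15), now gives

$$e_q+\lambda\le L_q+\lambda<e_p+2\lambda^2+\sqrt{32\delta}\,\delta\le e_p+\lambda.$$

This contradicts $e_q>e_p$ and proves the error estimate.

It remains to count sweeps. Let $S_d$ be the largest cost of a stage in dimension $d$ with at most $N$ steps, so that $S_0=0$. Dyadic intervals of equal length involve disjoint sets of maps and can share their sweeps. Therefore

$$S_d\le|G|+2\ell|G|^2\big(\lceil\log_2(2N/\lambda)\rceil S_{d-1}+1\big),\qquad|G|\le(C\sqrt d\,\ell^3)^d.$$

It follows that $S_d+1\le(Cd\ell)^{6d+2}(S_{d-1}+1)$, which gives (17). □

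The first corollary concerns an operator $Q$ that need not be Lipschitz. Consider the implicit Euler equations

$$x_t-x_{t-1}+g_t(x_t)=0,\qquad t=1,\dots,N, \tag{20}$$

where each $g_t:\mathbb R^d\to\mathbb R^d$ is continuous and monotone, that is, $\langle g_t(y)-g_t(z),y-z\rangle\ge0$. Here $F(x)_t=x_t-x_{t-1}$ and $Q(x)_t=g_t(x_t)$. By Minty's theorem [15], $(I+g_t)^{-1}$ is defined everywhere and is nonexpansive. So (20) has a unique solution $u$ with the given initial value.

**Corollary 8.** *Let $x,\rho,M$ be given, with $\|x-u\|_\infty\le\rho$ and $|g_t|\le M\rho$ on the ball $U(x_t,4\rho)$. Let $0<\varepsilon\le\frac12$ and $m=\lceil S\rceil\lceil\log_2(4/\varepsilon)\rceil$. Then (20) can be solved with error at most $\varepsilon\rho$ using at most*

$$Cdm\big(m\log(N/\varepsilon)+\log(2+M)\big)$$

*evaluations of $Q$.*

*Proof.* Let $\rho=1$. Let $\pi_t$ be the projection onto the closed ball $U(x_{t-1},1)$, and put $R_t=(I+g_t)^{-1}\pi_t$. This map is nonexpansive, takes values in $U(x_t,3)$, and sends $u_{t-1}$ to $u_t$.

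We first compute $R_t(z)$ to a given accuracy $\eta<1$. It is the zero of $\Phi(y)=y+g_t(y)-\pi_tz$, and $|\Phi|\le M'=7+2M$ on $U(x_t,4)$. Starting from this ball, repeatedly evaluate $\Phi$ at the centroid $y_j$ and keep the part where $\langle\Phi(y_j),y_j-y\rangle\ge0$. Stop if $\Phi(y_j)=0$. By Grünbaum's theorem [16], each cut keeps at most the fraction $1-1/e$ of the volume.

By monotonicity, the zero belongs to

$$V=\{y\in U(x_t,3):\langle\Phi(y_j),y_j-y\rangle\ge|y_j-y|^2\ \text{for all }j\}.$$

If two points of $V$ are at distance at least $\eta$, the ball of radius $\eta^2/(4M')$ about their midpoint survives all cuts. This is impossible after $Cd\log(M'/\eta)$ cuts, and then any point of $V$ is accurate to $\eta$. These computations run simultaneously for all $t$.

Approximate values need not satisfy (5), so we adjust them. Put

$$\gamma=\frac\varepsilon{8N},\qquad\eta_j=\gamma(\gamma/5)^{m+1-j},\qquad R_t^\gamma=x_t+(1-\gamma)(R_t-x_t).$$

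Answer the $j$-th request $z$ for the $t$-th map as follows. If $z$ is at distance at least $2\eta_{j-1}/\gamma$ from all earlier requests, return $R_t^\gamma(z)$ computed to accuracy $\eta_0$. Otherwise return any value that extends the earlier answers nonexpansively.

By induction, the first $j$ answers are nonexpansive data and lie within $\eta_j$ of the values of $R_t^\gamma$. In the first case this follows from $(1-\gamma)|z-z'|+2\eta_{j-1}\le|z-z'|$ for each earlier request $z'$. In the second, the error is at most $4\eta_{j-1}/\gamma+\eta_{j-1}\le\eta_j$.

Run $\lceil\log_2(4/\varepsilon)\rceil$ stages with these answers, starting with the error bound $2$. For the analysis only, add a last request at $u_{t-1}$ and extend the answers to a system $\hat T$. Then $|\hat T_t(u_{t-1})-u_t|\le2\gamma$. By (6), the orbit $\hat u$ of $\hat T$ from $u_0$ is within $\varepsilon/4$ of $u$. Theorem 6 for $\hat T$ shows that the output is within $\varepsilon/2$ of $\hat u$. The total cost is at most $Cdm\log(M'/\eta_0)$. □

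Step 3 uses no evaluations, but it is sequential, like the coarse step of the parareal solver. The usual multilevel device of time-parallel integration [4] removes this obstacle.

**Corollary 9.** *Fix $d$ and let $N\ge3$. Consider $N$ processors with shared memory, on which real arithmetic, square roots, comparisons and evaluations of a map $T_t$ are exact and take unit time. Under (5), an error bound $\rho$ can be halved in time*

$$\exp\big(C_d\sqrt{\log N\log\log N}\big),$$

*where $C_d$ depends only on $d$.*

*Proof.* Let $\Lambda$ denote bounds of the form $\ell^{C_d}$, and fix $k\ge2$. A system of $n\le k$ maps is solved by substitution. For $k<n\le N$, compose the maps in consecutive groups of at most $k$, and apply one stage to the $\lceil n/k\rceil$ composite maps. A sweep then takes $k$ successive evaluations. One more sweep fills in the intermediate points without increasing the error.

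Apart from Step 3, all operations are local in $t$, broadcasts, or the prefix sums (8). They take time $\Lambda$. Step 3, including its occurrences in lower dimensions, is executed at most $\Lambda$ times in succession, each time on disjoint intervals.

When its error bound is valid, Step 3 asks for an orbit of an interpolating system $T'$. By the proof of Theorem 6, this orbit is within $8$ of $u$ and within $28$ of $x$. To halve the bound $20$, it suffices to compute the orbit with accuracy $2$. We do this by four recursive halvings. The proof of Lemma 7 is unaffected, since it uses only that the inner solver is deterministic and halves valid error bounds.

Values of $T_t'$ are generated on demand. Given earlier data $(z_j,y_j)$ and a new point $z$, return the minimizer of

$$\max_j\big(|y-y_j|^2-|z-z_j|^2\big).$$

The minimum is nonpositive by Kirszbraun's theorem. Each $T_t'$ receives at most $\Lambda$ requests, because deeper levels evaluate only their own interpolants. So this is a convex quadratic program with at most $d+1$ variables and $\Lambda$ constraints. Enumerating active sets solves it in time $\Lambda$.

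Thus the time satisfies $D(n)\le\Lambda(k+D(\lceil n/k\rceil))$, with $D(n)\le\Lambda k$ for $n\le k$. Hence $D(N)\le k(2\Lambda)^{2+\log N/\log k}$. Take $k=\lceil\exp\sqrt{\log N\log\log N}\rceil$. □

**Remark 10.** Suppose that $T_t$ has a known Lipschitz constant $\kappa_t\ge1$. The variables $x_t/(\kappa_1\cdots\kappa_t)$ reduce the problem to (5), so $S\lceil\log_2(\kappa_1\cdots\kappa_N/\varepsilon)\rceil$ sweeps suffice. For flow maps of a differential equation on $[0,1]$ with one-sided Lipschitz constant $\mu\ge0$, the product is $e^\mu$. The count is then independent of stiffness.

## 4. EXAMPLES AND LOWER BOUNDS

The examples below are solved exactly. The first compares Theorem 6 with the basic solvers.

**Example 11.** Let $d=1$, $u_0=1$ and $T_t(z)=\max\{z,c_t\}$, where $c_t=t/(2N)$. The solution is $u_t=1$. Take $x_t^0=c_t$ for $t\ge1$, and choose $x^{-1},x^{-2}\le x^0$ componentwise, as in the experiments of [1]. Use the scalar divided differences of the maps $T_t$, with derivatives at coincident points. Both (2) and (3) take the form

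$$x_t^{n+1}=T_t(x_{t-1}^n)+s_t^n\,(x_{t-1}^{n+1}-x_{t-1}^n),$$

where $s_t^n=0$ if the last three iterates at position $t-1$ are below $c_t$. By induction, $x_t^n=1$ for $t\le n$ and $x_t^n=c_t$ for $t>n$. The initial error is less than $1$, and the error stays at least $\frac12$ for all $n<N$. Both solvers therefore need $N$ iterations to halve it.

The next two examples apply to every deterministic solver. In both, $\rho=1$ and $x_t=0$ for $t\ge1$. The system is chosen while the solver runs. The map $T_j$ is fixed after the points of sweep $j$ have been chosen, and all later maps answer $0$ in that sweep. After $k<N$ sweeps we put $T_t=0$ for $t>k+1$.

**Example 12.** Let $d=1$, $u_0=0$ and

$$T_t(z)=\max\{0,\,u_t-|z-u_{t-1}|\}.$$

Put $h_1=1$ and $h_{j+1}=h_j/(2j)$. In sweep $j$, choose $u_j\in[0,h_j]$ at distance at least $h_{j+1}$ from the $j$ points requested so far for $T_{j+1}$. This is possible because $j$ open intervals of length $2h_{j+1}$ cannot cover $[0,h_j]$. All zero answers are then correct.

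After $k$ sweeps, every $u_{k+1}\in[0,h_{k+1}]$ is still possible. The worst error is at least $2^{-k-1}/k!$. So for small $\varepsilon$, accuracy $\varepsilon$ requires order

$$\min\Big\{N,\ \frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big\}$$

sweeps.

**Example 13.** Let the $u_t$ be unit vectors and $T_t(z)=\langle z,u_{t-1}\rangle u_t$. In sweep $j<d$, choose $u_j$ orthogonal to the $j$ points requested so far for $T_{j+1}$. After $k<\min\{N,d\}$ sweeps, the sign of $u_{k+1}$ is still free, and the worst error is at least $1$. So halving the error requires at least $\min\{N,d\}$ sweeps, and a polylogarithmic bound cannot hold uniformly in $d$.

## 5. CONCLUSIONS

For nonexpansive evolution equations in a fixed Euclidean dimension, accuracy $\varepsilon\rho$ is reached from any initial approximation with $(\log N)^{O(1)}\log(1/\varepsilon)$ evaluations of the nondifferentiable operator. The Newton-type and Newton-Potra solvers can need $N$ iterations on the same class. The improvement requires no smoothness, strict contraction or coarse model.

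The result is a complexity bound, and its constants are too large for direct computation. We have not determined the best power of $\log N$, nor whether a bound polynomial in both $d$ and $\log N$ is possible. The proof uses the Euclidean norm and the initial value structure, so other norms and two-point boundary value problems are not covered.
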